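# The rectification threshold for sums of distinct elements in $\mathbb Z_k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Littlewood–Offord problem in $\mathbb Z_k$ can be attacked by replacing the given set with a set of integers whose sums coincide in the same way. Costa takes this route for sums of $\ell$ distinct elements of an $n$-set, assuming that every prime factor of $k$ exceeds $n!$. We determine how far the hypothesis for such a replacement can be lowered.

Let $2\le \ell\le n/2$, let $k\ge n$, and let $p$ be the least prime factor of $k$. If $p>(2\ell)^{(n-1)/2}$, every $n$-subset of $\mathbb Z_k$ has an integer model for its sums of $\ell$ distinct elements. Our main result is a matching construction: if $\ell\ge\ell_0(\epsilon)$ and $p\le((2-\epsilon)\ell)^{n/2}$, some $n$-subset has no such model. Thus the base of the threshold is asymptotic to $\sqrt{2\ell}$, whereas by a theorem of Lev it is $\ell$ when summands may be repeated. For each fixed $\ell$ we prove that the base exists as a limit and is strictly below $\sqrt{2\ell}$.

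Finally, for large $\ell\le n^{1/3}$, we show that the base is asymptotic to $\sqrt\ell$ when only the subsets with one prescribed sum must be transferred.

## 1 Introduction

Littlewood and Offord [12] and Erdős [7] asked how often a random subset of a list of integers can have a prescribed sum. Costa [4] studies the version in which $A$ consists of $n$ distinct elements of a cyclic group and the random subset has a fixed size $\ell$. For a general modulus $k$ his method is rectification: $A$ is replaced by a set of integers with the same additive relations. The price, in [4, Theorems 3.2, 3.3 and 4.2], is that all prime factors of $k$ must exceed $n!$. This hypothesis comes from work on sequenceability [6], where rectification is also a standard tool (see [10]).

When summands may be repeated, the exact threshold is known. Sharpening Bilu, Lev and Ruzsa [3], Lev [11] proved that, for $n\le p$, all $n$-subsets of $\mathbb Z_p$ are Freiman isomorphic of order $\ell$ to sets of integers if and only if $p>\ell^{n-1}$. In particular, [4, Theorem 3.2], which claims every order $\ell\le n$, needs a correction. For example, in $\{0,1,3\}\subset\mathbb Z_7$ the relations $1+1+1=0+0+3$ and $3+3+3=0+1+1$ force every Freiman homomorphism of order $3$ into $\mathbb Z$ to be constant.

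The problem on $\ell$-subsets only involves sums of *distinct* elements. We call a map preserving exactly the coincidences among these sums a *restricted isomorphism*. For such maps Costa's statement is true, and the question is how much of the hypothesis it needs. Lev's theorem gives no lower bound here, since a relation among distinct elements cannot contain a multiple of one element. To our knowledge the restricted threshold has not been determined before.

The closest constructions concern dense matrices. Håstad [8] and Alon and Vu [1] obtained sign systems and binary matrices that force numbers of size $n^{(1/2-o(1))n}$. Binary matrices with prescribed determinants were built by Shah [16] and by Shitov (see the account in [9]), and binary matrices of nearly optimal order with a prescribed denominator in [15]. The device of encoding integer coefficients by auxiliary rows, used in Lemma 4.2, belongs to this line of work. Our setting adds three requirements: each relation has at most $\ell$ terms on each side, the two sides have equal length, and the residues are all distinct.

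Section 2 contains the positive result. By the usual argument with Hadamard's inequality, every $n$-subset of $\mathbb Z_k$ has a restricted isomorphism of order $\ell$ into $\mathbb Z$ when the least prime factor $p$ of $k$ satisfies
$$p>(2\ell)^{(n-1)/2}.$$

Section 3 turns matrices whose inverses have large denominators into sets with no integer model, and Section 4 constructs the matrices. The outcome is our main result, Theorem 4.4: for $\ell_0(\epsilon)\le\ell\le n/2$ and $k\ge n$, some $n$-subset has no restricted isomorphism of order $\ell$ as soon as
$$p\le\big((2-\epsilon)\ell\big)^{n/2}.$$
So, for all orders at once, $n!$ can be replaced by $n^{(n-1)/2}$, but not by $((1-\epsilon)n)^{n/2}$ when $n$ is large. The idea is to use a Gauss sum as a radix. If $\chi$ is the quadratic character modulo a prime $q\approx2\ell$, the equations $x_{i+1}=\sum_t\chi(t)x_{i+t}$, for $i\in\mathbb Z_q$, force $x_{i+2}=\pm qx_i$. Thus two unknowns pay for one multiplication by $q$.

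Section 5 treats a fixed order $\ell\ge2$. The smallest subset of $\mathbb Z_p$ with no restricted isomorphism has size $(1+o(1))\log p/\log c_\ell$, where
$$2\ell-O(\ell^{0.525})\le c_\ell^2<2\ell .$$

In Section 6 we ask only that the $\ell$-subsets with one given sum be transferred. For large $\ell\le n^{1/3}$ the threshold is then $((1+o(1))\ell)^{n/2}$.

These lower bounds limit the passage to the integers. They do not say that anticoncentration fails for smaller primes, where other methods apply [4, 5, 14].

## 2 Restricted Freiman isomorphisms

For an abelian group $G$, let $p(G)$ be the least order of a nonzero element. It is a prime or $\infty$.

**Definition 2.1.** Let $A\subseteq G$ be finite and let $\ell\ge2$. A map $\phi:A\to\mathbb Z$ is a *restricted homomorphism of order $\ell$* if
$$\sum_{v\in X}v=\sum_{v\in Y}v\quad\Longrightarrow\quad\sum_{v\in X}\phi(v)=\sum_{v\in Y}\phi(v)$$
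for all $X,Y\subseteq A$ with $|X|=|Y|\le\ell$. It is a *restricted isomorphism* if the converse implication also holds, and then $A$ is called *$\ell^\wedge$-rectifiable*. We call $A$ *$\ell^\wedge$-rigid* if $|A|\ge2$ and every restricted homomorphism of order $\ell$ on $A$ is constant.

A restricted isomorphism is injective, and subsets of a rectifiable set are rectifiable. If $|A|\ge2\ell$, it suffices to test $|X|=|Y|=\ell$, because common elements can be cancelled or added. So the definition says precisely that $\phi$ preserves the partition of the $\ell$-subsets according to their sums.

Write $A=\{v_1,\dots,v_n\}$ and $\mathbf v=(v_1,\dots,v_n)$. Let $\mathcal R$ be the set of vectors in $\{0,\pm1\}^n$ with coordinate sum zero and at most $2\ell$ nonzero entries. Put $\mathcal R_A=\{R\in\mathcal R:R\cdot\mathbf v=0\}$.

**Lemma 2.2.** *If $A$ is not $\ell^\wedge$-rectifiable, there are linearly independent $R_1,\dots,R_r\in\mathcal R_A$ whose rational span contains some $u\in\mathcal R\setminus\mathcal R_A$. For any such vectors, every nonzero $r\times r$ minor $\Delta$ of the matrix with rows $R_i$ satisfies $|\Delta|\ge p(G)$.*

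*Proof.* Suppose the span $V$ of $\mathcal R_A$ misses $\mathcal R\setminus\mathcal R_A$. Then some integer vector in $V^\perp$ is orthogonal to none of the finitely many vectors of $\mathcal R\setminus\mathcal R_A$. Its coordinates define a restricted isomorphism. This proves the first claim.

By Cramer's rule, $\Delta u$ is an integer combination of the $R_i$. Hence $\Delta(u\cdot\mathbf v)=0$, while $u\cdot\mathbf v\ne0$. ∎

Since $r\le n-1$ and each $R_i$ has length at most $\sqrt{2\ell}$, Hadamard's inequality gives the following.

**Theorem 2.3.** *If $p(G)>(2\ell)^{(n-1)/2}$, every $n$-subset of $G$ is $\ell^\wedge$-rectifiable.*

Three elementary facts will be used in the constructions.

**Lemma 2.4.** *Let $\phi$ be an integer-valued map on an arithmetic progression of at least five integers. If $\phi$ preserves all equations $a+b=c+d$ in four distinct terms, then $\phi$ is affine.*

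*Proof.* The $i$-th and $j$-th increments of $\phi$ agree whenever $|i-j|\ge2$. There are at least four increments, so all of them agree. ∎

**Lemma 2.5.** *Suppose $x_1+\dots+x_s=x_1'+\dots+x_s'$ in $G$, repetitions allowed, and $|G|>2s$. There is a set $Z$ of at most $s$ elements such that this equation is preserved by every restricted homomorphism of order $2$ on a set containing $Z$ and all the $x_i,x_i'$.*

*Proof.* Given $z_0$, put $z_i=z_{i-1}+x_i-x_i'$, so that $z_s=z_0$. The conditions $z_{i-1}\ne x_i$ and $z_i\ne x_i'$ exclude at most $2s$ values of $z_0$. For any other value, $\{z_{i-1},x_i\}$ and $\{z_i,x_i'\}$ are $2$-subsets with equal sums. Apply the homomorphism and add over $i$. ∎

**Lemma 2.6.** *If $|G|\ge5$ and $p=p(G)<\infty$, then $G$ has a subset of size at most $3\lceil\log_2p\rceil+1$ that is not $2^\wedge$-rectifiable.*

*Proof.* We use a halving chain, as in the unrestricted problem. Let $g$ have order $p$, let $J=\lceil\log_2p\rceil$, and put $a_j=\lceil p/2^j\rceil g$ for $0\le j\le J$. Thus $a_0=0$ and $a_J=g$. We have
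$$a_{j+1}+a_{j+1}=a_j+e_jg,\qquad e_j=2\lceil p/2^{j+1}\rceil-\lceil p/2^j\rceil\in\{0,1\}.$$
Enforce these $J$ equations by Lemma 2.5. If $\phi$ is a restricted homomorphism, normalized so that $\phi(0)=0$, downward induction gives $\phi(a_j)=\lceil p/2^j\rceil\phi(g)$. For $j=0$ this yields $\phi(g)=0$, so $\phi$ is not injective. ∎

## 3 From matrices to subsets of $\mathbb Z_k$

Throughout this section, $M$ is a nonsingular $N\times N$ matrix with entries in $\{0,\pm1\}$, and the entry $(M^{-1})_{ij}$ has denominator $\delta$ in lowest terms. We assume that the integers $n$ and $k$ satisfy
$$N\le n-15n^{2/3},\qquad 60n^2\le k\le\delta. \tag{1}$$
In particular $n>15^3$. Let $L$ be the odd integer with $2n^{2/3}\le L<2n^{2/3}+2$, and define
$$\Lambda=\{uL^h:\ u\in\mathbb Z,\ |u|\le L,\ h\in\{0,1,2\}\}.$$
Then $|\Lambda|\le6L+1\le15n^{2/3}$ and $2L^3<k$, so $\Lambda$ may also be regarded as a subset of $\mathbb Z_k$.

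The set $\Lambda$ is a union of three progressions, and consecutive ones share two points. By Lemma 2.4, a map $\Lambda\to\mathbb Z$ that preserves the integer equations $a+b=c+d$ in four distinct terms is affine.

**Lemma 3.1.** *There are $x,d\in\mathbb Z^N$ and $d_0\in\mathbb Z$ with the following properties.*

*(a) The residues of $x_1,\dots,x_N$ modulo $k$ are distinct and lie outside $\Lambda$.*

*(b) We have $Mx\equiv d$ and $x_i\equiv d_0\pmod k$, and $|d_s|\le n^2$ for $0\le s\le N$.*

*(c) The only rational solution of $My=\gamma d$, $y_i=\gamma d_0$ is $y=0$, $\gamma=0$.*

*Proof.* Some integer multiple $\xi$ of the $j$-th column of $M^{-1}$ has $\xi_i=z+1/\delta$ with $z\in\mathbb Z$. Note that $M\xi$ is integral. Choose the integers $x_s$ one at a time, with $|x_s-k\xi_s|\le n$, so that (a) holds. This is possible because fewer than $n$ residues are forbidden at each step. Put
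$$d=M(x-k\xi),\qquad d_0=x_i-kz=(x_i-k\xi_i)+k/\delta .$$
These are integral and satisfy (b), since $k\le\delta$.

If $My=\gamma d$, then $y=\gamma(x-k\xi)$, and so $y_i=\gamma(d_0-k/\delta)$. The equation $y_i=\gamma d_0$ now forces $\gamma=0$ and $y=0$. ∎

We call $M$ *$\ell$-admissible* if, in each row, the number of entries $1$ and the number of entries $-1$ are both at most $\ell-3$ and differ by at most $\ell^{2/3}$.

**Proposition 3.2.** *Assume (1). If $M$ is $\ell$-admissible and $\ell\le n$, then $\mathbb Z_k$ contains an $\ell^\wedge$-rigid set of size at most $n$.*

*Proof.* Let $A=\Lambda\cup\{x_1,\dots,x_N\}\subseteq\mathbb Z_k$. Let $\phi$ be a restricted homomorphism of order $\ell$ on $A$. After subtracting a constant, we have $\phi(t)=\gamma t$ for $t\in\Lambda$.

Up to a change of sign, each congruence in Lemma 3.1(b) has the form
$$\sum_{s\in P^+}x_s-\sum_{s\in P^-}x_s\equiv e\pmod k,$$
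where $|e|\le n^2$, $|P^+|\le\ell-3$ and $0\le u:=|P^+|-|P^-|\le\ell^{2/3}$. Put $U=\{-1,\dots,-u\}\subseteq\Lambda$.

The integer $e'=e+u(u+1)/2$ satisfies $|e'|\le2n^2\le(L^3-1)/2$. Hence $e'=e_0+e_1L+e_2L^2$ with $|e_h|\le(L-1)/2$. Each nonzero $e_hL^h$ is a difference of two distinct elements of $\{L^h,2L^h,\dots,(L-1)L^h\}$. So there are disjoint sets $X_0,Y_0$ of positive elements of $\Lambda$ with $|X_0|=|Y_0|\le3$ and $\sum Y_0-\sum X_0=e'$.

The subsets
$$\{x_s:s\in P^+\}\cup X_0\qquad\text{and}\qquad\{x_s:s\in P^-\}\cup U\cup Y_0$$
of $A$ have the same sum in $\mathbb Z_k$ and the same size, which is at most $\ell$. Therefore
$$\sum_{s\in P^+}\phi(x_s)-\sum_{s\in P^-}\phi(x_s)=\gamma e .$$
Thus $y=(\phi(x_s))_s$ solves the system in Lemma 3.1(c), and $\phi$ vanishes identically. ∎

## 4 Gauss sums and the main construction

We now need admissible matrices whose inverses have an entry with a very large denominator. A large determinant is not enough, since the cokernel may have small exponent. We first build matrices with a large determinant and a cokernel with few generators.

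Let $q$ be an odd prime and $\chi$ its quadratic character. Let $S$ be the cyclic shift matrix of order $q$, let $J$ be the all-ones matrix, and put $Q=\sum_{t=1}^{q-1}\chi(t)S^t$. We recall the classical identities [13]
$$QJ=JQ=0,\qquad Q^2=\chi(-1)(qI-J),\qquad QQ^{\mathsf T}=qI-J .$$

A *weighing matrix* of order $a$ and weight $b$ is an $a\times a$ matrix $W$ with entries in $\{0,\pm1\}$ and $WW^{\mathsf T}=bI$. Changing the signs of rows, we always assume that its diagonal is nonnegative. Bordering $Q$ by a row and a column of ones, with a zero in the corner, gives Paley's example of order $q+1$ and weight $q$. Kronecker products of weighing matrices are weighing matrices.

**Lemma 4.1.** *Let $W$ be a weighing matrix of order $a$ and weight $b\ge1$. Put $m=aq$ and $B=Q\otimes W-S\otimes I$. Then:*

*(a) $B$ has entries in $\{0,\pm1\}$, and in each row the number of entries of either sign is within $1$ of $b(q-1)/2$;*

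*(b) $|\det B|\ge(\sqrt{qb}-1)^{a(q-1)}$;*

*(c) the group $\mathbb Z^m/B\mathbb Z^m$ is generated by $a$ elements.*

*Proof.* (a) Each row of $Q\otimes W$ has $b(q-1)/2$ entries of each sign. Since $\chi(1)=1$, subtracting $S\otimes I$ replaces one block $W$ in each block row by $W-I$.

(b) Diagonalizing $S$ gives $\det B=\prod_{\zeta^q=1}\det(g_\zeta W-\zeta I)$, where $g_1=0$ and $|g_\zeta|=\sqrt q$ for $\zeta\ne1$. All eigenvalues of $W$ have modulus $\sqrt b$, and the bound follows.

(c) Let $\mathbf S,\mathbf Q,\mathbf J$ be the Kronecker products of $S,Q,J$ with $I$, and let $\mathbf W=I\otimes W$. These matrices commute with one another and with $B$, so they act on the cokernel. There we have $\mathbf{QW}=\mathbf S$, and consequently
$$\mathbf J=\mathbf{JS}=\mathbf{JQW}=0,\qquad \mathbf S^2=\chi(-1)\,q\,\mathbf W^2 .$$
Since $\mathbf S=(\mathbf S^2)^{(q+1)/2}$, the operator $\mathbf S$ acts as an integer polynomial in $\mathbf W$. The image of $e_1\otimes\mathbb Z^a$ is invariant under $\mathbf W$, hence under $\mathbf S$. It is therefore the whole cokernel. ∎

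The next lemma connects the cyclic factors of a cokernel in series.

**Lemma 4.2.** *Let $B$ be a nonsingular $m\times m$ matrix with entries in $\{0,\pm1\}$, where $m\ge2$. Suppose its cokernel is generated by $a$ elements, where $1\le a\le m$. There is a nonsingular matrix $M$ with entries in $\{0,\pm1\}$, of order $m+O(a\sqrt m\log m)$, such that:*

*(a) $1/|\det B|$ is an entry of $M^{-1}$;*

*(b) $m$ rows of $M$ are the rows of $B$, each extended by $O(a\log m)$ nonzero entries, and every other row has at most $\sqrt m+4$ nonzero entries.*

*Proof.* Write $B=UDV$ in Smith form, with $U,V$ unimodular and $D=\operatorname{diag}(d_1,\dots,d_a,1,\dots,1)$, $d_i\ge1$. For $i,j\le a$, let $f_i$ be the $i$-th row of $V$ and $g_j$ the $j$-th column of $U$. Then $f_iB^{-1}g_j=(D^{-1})_{ij}$.

Reduce $f_i$ modulo the rows of $B$, and $g_j$ modulo its columns, so that $f_iB^{-1}$ and $B^{-1}g_j$ have coordinates in $[0,1)$. Now the entries of $f_i$ and $g_j$ are at most $m$ in absolute value, and
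$$f_iB^{-1}g_j=(D^{-1})_{ij}+h_{ij},\qquad h_{ij}\in\mathbb Z,\quad |h_{ij}|\le m^2+1 .$$

Given $t$, consider the square system in the unknowns $x\in\mathbb Q^m$ and $\theta_0,\dots,\theta_a$:
$$\theta_0=t,\qquad Bx=\sum_{j=1}^a g_j\theta_{j-1},\qquad \theta_i=f_ix-\sum_{j=1}^ah_{ij}\theta_{j-1}\quad(1\le i\le a). \tag{2}$$
Eliminating $x$ gives $\theta_i=\theta_{i-1}/d_i$. So there is a unique solution, and it has $\theta_a=t/|\det B|$.

It remains to remove the large coefficients. We repeatedly add a new unknown, together with an equation defining it as a signed sum of distinct existing unknowns. This keeps the system square and does not change the solutions in the old unknowns. Doubling costs two such steps: $z'=z$ and $z''=z+z'$.

First create $2^h\theta_{j-1}$ for all $j\le a$ and $h\le\log_2m$. By binary expansion, the right side of each equation in the middle group of (2) becomes a signed sum of $O(a\log m)$ distinct unknowns.

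Next, the right side of each of the last $a$ equations has the form $\sum_h2^hF_h$. There are $O(\log m)$ forms $F_h$, each a signed sum of at most $2m$ distinct unknowns. Accumulate each $F_h$ in steps of at most $\lfloor\sqrt m\rfloor$ terms, using $O(\sqrt m)$ new unknowns. Then evaluate $\sum_h2^hF_h$ by Horner's rule.

The matrix of the resulting system satisfies (a) and (b). ∎

**Lemma 4.3.** *Let $M$ be nonsingular, with $(M^{-1})_{ij}=\rho$. Let $M^{[T]}$ be the block lower bidiagonal matrix with $T$ diagonal blocks equal to $M$, in which each subdiagonal block has a single nonzero entry, a $1$ in position $(j,i)$. Then $M^{[T]}$ is nonsingular, and $(-1)^{T-1}\rho^T$ is an entry of its inverse.*

*Proof.* Solve $M^{[T]}y=(e_j,0,\dots,0)$ block by block. We get $y^{(1)}_i=\rho$ and $y_i^{(t+1)}=-\rho y_i^{(t)}$. ∎

We shall use the theorem of Baker, Harman and Pintz [2] that $[x-x^{0.525},x]$ contains a prime for all large $x$.

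**Theorem 4.4.** *For each $\epsilon\in(0,1)$ there is $\ell_0$ such that the following holds whenever $\ell_0\le\ell\le n/2$.*

*(a) For every integer $k$ with $60n^2\le k\le((2-\epsilon)\ell)^{n/2}$, the group $\mathbb Z_k$ contains an $\ell^\wedge$-rigid set of size at most $n$.*

*(b) Every abelian group $G$ with $|G|\ge n$ and $p(G)\le((2-\epsilon)\ell)^{n/2}$ contains an $n$-subset that is not $\ell^\wedge$-rectifiable.*

*Proof.* Put $\eta=\epsilon/8$ and $\beta=(1-\eta)2\ell/n<1$. Implied constants may depend on $\eta$, and $\ell$ is large in terms of $\eta$. We first find an integer $T\ge1$ and a weighing matrix $W$, of order $a=O(1)$ and weight $b$, with
$$(1-\eta)\beta\le\frac b{aT}\le\beta. \tag{3}$$

CASE 1: $\beta\le\eta$. Take $W=(1)$ and $T=\lceil1/\beta\rceil$.

CASE 2: $\beta>\eta$. Take $T=1$, and fix an odd prime $q_0>1/\eta$. Let $W$ be the $s$-th Kronecker power of Paley's matrix of order $q_0+1$, where $s$ is least with $(q_0/(q_0+1))^s\le\beta$. Then (3) holds, and $s$ is bounded in terms of $\eta$.

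In both cases put $x=n/(aT)$. By (3),
$$(1-\eta)^2\,2\ell\le bx\le(1-\eta)\,2\ell,$$
so $x$ has the same order of magnitude as $\ell$. Choose a prime $q$ with
$$x\Big(1-\frac2{\log^2\ell}\Big)\le q\le x\Big(1-\frac1{\log^2\ell}\Big).$$
Let $B$ be given by Lemma 4.1, let $M$ be given by Lemma 4.2, and form $M^{[T]}$ using the entry $1/|\det B|$. We check the hypotheses of Proposition 3.2.

A row of $M^{[T]}$ that extends a row of $B$ has $b(q-1)/2+O(\log\ell)$ entries of each sign, and $b(q-1)/2\le(1-\eta)\ell$. Every other row has $O(\sqrt\ell)$ nonzero entries. So $M^{[T]}$ is $\ell$-admissible.

Its order is at most
$$Taq\big(1+O(\ell^{-1/2}\log\ell)\big)\le n\Big(1-\frac1{2\log^2\ell}\Big)\le n-15n^{2/3},$$
where the last step uses $n\ge\ell$.

Finally, its inverse has an entry with denominator $\delta=|\det B|^T$. We have $(\sqrt{qb}-1)^2\ge(1-3\eta)2\ell$ and $aT(q-1)\ge n(1-3/\log^2\ell)$. Lemma 4.1(b) therefore gives
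$$\delta\ge\big((1-3\eta)2\ell\big)^{\frac n2\left(1-3/\log^2\ell\right)}\ge\big((1-4\eta)2\ell\big)^{n/2}=\big((2-\epsilon)\ell\big)^{n/2}.$$
Proposition 3.2 now proves (a).

For (b), let $p=p(G)$. If $p\ge60n^2$, apply (a) to a subgroup of order $p$. Otherwise Lemma 2.6 gives a set of size $O(\log n)\le n$ that is not rectifiable. In either case, add arbitrary elements to reach size $n$. ∎

For an $n$-set, a restricted isomorphism of order $\lfloor n/2\rfloor$ is a restricted isomorphism of every order. So Theorems 2.3 and 4.4 have the following consequence.

**Corollary 4.5.** *As the prime $p$ tends to infinity, the smallest subset of $\mathbb Z_p$ admitting no map that is a restricted isomorphism of every order has size $(2+o(1))\log p/\log\log p$.*

## 5 The case of a fixed order

Fix $\ell\ge2$. For a prime $p\ge5$, let $\tau_\ell(p)$ be the least size of a subset of $\mathbb Z_p$ that is not $\ell^\wedge$-rectifiable. We first show that an example for one prime yields almost equally efficient examples for all large primes.

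**Proposition 5.1.** *Fix a prime $p_0\ge5$. As $p\to\infty$,*
$$\tau_\ell(p)\le\big(\tau_\ell(p_0)+2\ell+1\big)\frac{\log p}{\log p_0}+O_{p_0,\ell}(1).$$

*Proof.* Take $A\subseteq\mathbb Z_{p_0}$ of size $n_0=\tau_\ell(p_0)$ that is not rectifiable. Choose $R_1,\dots,R_r$ and $u$ as in Lemma 2.2, with $r$ minimal, and write $u=\sum_i\mu_iR_i$. Since $u\notin\mathcal R_A$, some $\mu_i$ has denominator divisible by $p_0$. We may assume it is $\rho=\mu_1$, with denominator $\delta\ge p_0$.

The span of $R_2,\dots,R_r$ does not contain $R_1$. By minimality, it contains no vector $e_s-e_{s'}$ with $s\ne s'$. Hence there is $w\in\mathbb Z^{n_0}$ with distinct coordinates such that $R_1\cdot w\ne0$ and $R_i\cdot w=0$ for $i\ge2$. Let $p$ be large in terms of $w$, $\delta$ and $\ell$.

By the pigeonhole principle, there is a nonzero integer polynomial
$$F(X)=d_0X^T+\dots+d_T,\qquad |d_t|<\delta,\qquad T\le\frac{\log p}{\log\delta},$$
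with $F(\rho)=0$ in $\mathbb Z_p$. Choose one of least degree, so that $d_0\ne0$ and $T\ge1$. As $\delta\nmid d_0$, the rational root theorem shows that $F(\rho)\ne0$ in $\mathbb Q$.

In $\mathbb Z_p$, define $\theta_1=d_0$ and $\theta_{t+1}=\rho\theta_t+d_t$. Then $\theta_{T+1}=0$, while $\theta_1,\dots,\theta_T$ are nonzero by the minimality of $T$. Each of the vectors
$$y^{(t)}=\theta_t(R_1\cdot w)^{-1}w\in\mathbb Z_p^{n_0}\qquad(1\le t\le T)$$
has distinct coordinates. They satisfy $R_i\cdot y^{(t)}=0$ for $i\ge2$, and
$$R_1\cdot y^{(t+1)}+0=u\cdot y^{(t)}+d_t\qquad(0\le t\le T), \tag{4}$$
where the terms involving $y^{(0)}$ and $y^{(T+1)}$ are omitted. After moving the negative terms across, (4) equates two sums of the same length, which is at most $2\ell+1$.

Let $A'$ consist of the coordinates of all the $y^{(t)}$, the progression $\{-\delta,\dots,\delta\}$, and the sets supplied by Lemma 2.5 for the equations (4). Then
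$$|A'|\le Tn_0+2\delta+1+(T+1)(2\ell+1).$$

Let $\phi$ be a restricted homomorphism of order $\ell$ on $A'$, with $\phi(0)=0$. By Lemma 2.4, $\phi(d)=\gamma d$ for $|d|\le\delta$. Put $\Theta_t=R_1\cdot\phi(y^{(t)})$, and set $\Theta_0=\Theta_{T+1}=0$. Since $\phi$ preserves the relations $R_i$ for $i\ge2$, we have $u\cdot\phi(y^{(t)})=\rho\Theta_t$.

Equation (4) now gives $\Theta_{t+1}=\rho\Theta_t+\gamma d_t$, and so $\gamma F(\rho)=0$ in $\mathbb Q$. Thus $\gamma=0$, and $\phi$ is not injective. ∎

**Theorem 5.2.** *For each $\ell\ge2$ there is a constant $c_\ell>1$ such that*
$$\tau_\ell(p)=(1+o(1))\frac{\log p}{\log c_\ell}\qquad(p\to\infty).$$
*For every $\ell\ge2$ we have $c_\ell^2<2\ell$. As $\ell\to\infty$ we have $c_\ell^2\ge2\ell-O(\ell^{0.525})$.*

*Proof.* By Proposition 5.1,
$$\limsup_{p}\frac{\tau_\ell(p)}{\log p}\le\inf_{p_0}\frac{\tau_\ell(p_0)+2\ell+1}{\log p_0}\le\liminf_{p}\frac{\tau_\ell(p)}{\log p}.$$
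So the limit exists. It is positive by Theorem 2.3 and finite by Lemma 2.6.

For the upper bound on $c_\ell$, take an $n$-subset of $\mathbb Z_p$ that is not rectifiable, and vectors $R_1,\dots,R_r$ as in Lemma 2.2. By that lemma and the Cauchy–Binet formula, their Gram determinant is at least $p^2$.

Remove a maximal family of disjoint non-orthogonal pairs of these vectors. Each such pair has Gram determinant at most $4\ell^2-1$. The remaining vectors are pairwise orthogonal. Suppose $t$ of them have squared length $2\ell$; the others have squared length at most $2\ell-2$. Fischer's inequality gives
$$p^2\le(2\ell)^t(4\ell^2-1)^{(n-t)/2}.$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of those $t$ vectors. Its entries lie in $\frac1{2\ell}\mathbb Z$. Its diagonal entries are positive, because $\Pi$ fixes the all-ones vector. Hence $n-t=\operatorname{tr}\Pi\ge n/(2\ell)$, and
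$$c_\ell^2\le2\ell\Big(1-\frac1{4\ell^2}\Big)^{1/(4\ell)}<2\ell .$$

For the lower bound, let $\ell$ be large and choose a prime $q$ with
$$2\ell-2(2\ell)^{0.525}\le q\le2\ell-(2\ell)^{0.525}.$$
Apply Lemmas 4.1 and 4.2 with $W=(1)$. The resulting matrix $M$ has order $N_0=q+O(\sqrt q\log q)$, and every $M^{[T]}$ is $\ell$-admissible.

For large $p$, apply Proposition 3.2 to $M^{[T]}$ with $k=p$, $T=\lceil\log p/\log|\det B|\rceil$ and $n=(1+o(1))TN_0$. It follows that
$$\log c_\ell\ge\frac{\log|\det B|}{N_0}\ge\frac{(q-1)\log(\sqrt q-1)}{q+O(\sqrt q\log q)}.$$
Therefore $c_\ell^2\ge q-O(\sqrt q\log^2q)=2\ell-O(\ell^{0.525})$. ∎

**Remark 5.3.** The strict inequality shows that the hypothesis $\ell\ge\ell_0(\epsilon)$ cannot be dropped from Theorem 4.4. It also gives $c_2<2$, so already for two summands the restricted threshold differs from Lev's. We do not determine $c_\ell$ for any individual $\ell$.

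## 6 An application: a single Littlewood–Offord event

To bound the probability that a random $\ell$-subset has one given sum, less than a restricted isomorphism is needed.

**Definition 6.1.** Let $A\subseteq G$ and $g\in G$. The pair $(A,g)$ *lifts at level $\ell$* if there are an injection $\phi:A\to\mathbb Z$ and an integer $z$ such that every $\ell$-subset of $A$ with sum $g$ is mapped to a set with sum $z$.

**Theorem 6.2.** *Let $p$ be a prime.*

*(a) If $p>\ell^{n/2}$, then every pair $(A,g)$ in $\mathbb Z_p$ with $|A|=n$ lifts at level $\ell$.*

*(b) For each $\epsilon\in(0,1)$ there is $\ell_1$ with the following property. If $\ell_1\le\ell\le n^{1/3}$ and $60n^2\le p\le((1-\epsilon)\ell)^{n/2}$, then there is an $n$-set $A\subseteq\mathbb Z_p$ such that $(A,0)$ does not lift at level $\ell$.*

*Proof.* (a) We may assume that some $\ell$-subset has sum $g$. Let $V$ be the span of the vectors $(\mathbf 1_X,-1)$, where $X$ runs over these subsets, and choose a basis among them. In the matrix of this basis, the last column is a rational combination of the others. So there is a nonzero maximal minor $\Delta$ within the first $n$ columns, and $|\Delta|\le\ell^{n/2}<p$.

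As in Lemma 2.2, it follows that $V$ contains no vector $(e_s-e_{s'},0)$ with $s\neq s'$. A generic integer vector in $V^\perp$ then gives $\phi$ and $z$.

(b) We first construct a binary matrix. Let $q$ be the largest prime with $q\le\ell-12$. Take a projective plane of order $q$, with points $0,1,\dots,m-1$, where $m=q^2+q+1$. Use the unknowns $x_1,\dots,x_m$, an unknown $\sigma$, and an unknown $y_\lambda$ for each line $\lambda$. Given $t$, impose the $2m+1$ equations
$$y_\lambda+\sum_{i\in\lambda\setminus\{0\}}x_i=0\quad\text{for each line }\lambda,\qquad \sigma+\sum_{\lambda\ni0}y_\lambda=0,$$
$$x_{i+1}+\sigma+\sum_{\lambda\ni i}y_\lambda=0\quad(1\le i<m),\qquad x_m=t .$$

Two points lie on exactly one line, and each point lies on $q+1$ lines. So these equations give $\sigma=x_1+\dots+x_{m-1}$ and $x_{i+1}=qx_i$. The matrix $M$ of the system is therefore nonsingular, and $q^{-(m-1)}$ is an entry of $M^{-1}$.

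Let $T=\lfloor(n-15n^{2/3})/(2m+1)\rfloor$. The matrix $M^{[T]}$ is binary, with at most $q+3\le\ell-9$ ones in each row. Since $m\le\ell^2\le n^{2/3}$, its inverse has an entry with denominator
$$q^{T(m-1)}\ge q^{\frac n2(1-O(1/\ell))}\ge((1-\epsilon)\ell)^{n/2}.$$
Apply Lemma 3.1 to $M^{[T]}$ with $k=p$, and let $A$ be an $n$-set containing $\Lambda$ and the resulting residues. We need the following fact.

*Claim. Let $9\le s\le\ell$, let $e$ be an integer with $|e|\le2L^3$, and let $F\subseteq\Lambda$ have at most four elements. Then some $s$-subset of $\Lambda\setminus F$ has integer sum $e$.*

To prove the claim, first choose any $s-9$ elements of $\{1,\dots,L-1\}\setminus F$. Write the remaining sum as $e_0+e_1L+e_2L^2$, with $|e_h|\le2L+2$. For each $h$, choose integers $u_1,u_2$ within $L/10$ of $e_h/3$, and put $u_3=e_h-u_1-u_2$. Then all $|u_i|<L$.

There are at least $(L/5-1)^2$ choices of $(u_1,u_2)$. Only $O(\ell L)$ of them make the elements $u_iL^h$ coincide, vanish, or meet $F$ or the elements already chosen. Since $\ell\le\sqrt L$, a good choice exists, and the claim follows.

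Now suppose that $\phi$ and $z$ lift $(A,0)$. Let $a+b=c+d$ be an integer equation in four distinct elements of $\Lambda$. By the claim, the same $\ell-2$ elements complete both $\{a,b\}$ and $\{c,d\}$ to zero-sum $\ell$-sets. So $\phi$ preserves this equation, and hence $\phi$ is affine on $\Lambda$.

Translating $\phi$ and adjusting $z$, we may assume $\phi(t)=\gamma t$ on $\Lambda$. An $\ell$-subset of $\Lambda$ with integer sum zero then shows that $z=0$.

Each congruence in Lemma 3.1(b) says that at most $\ell-9$ of the residues sum to an integer $e$ with $|e|\le n^2$. By the claim, these residues are completed to a zero-sum $\ell$-set by elements of $\Lambda$ with integer sum $-e$. Their images under $\phi$ therefore sum to $\gamma e$. Lemma 3.1(c) now gives $\gamma=0$, which contradicts the injectivity of $\phi$. ∎
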